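\documentclass[12pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,enumerate}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\ind}[1]{\llbracket #1 \rrbracket}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}
\newcommand{\err}{\operatorname{err}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\amean}{\alpha_{\mathrm{mean}}}
\newcommand{\abin}{\alpha_{\mathrm{bin}}}
\newcommand{\alip}{\alpha_{\mathrm{Lip}}}
\newcommand{\asm}{\alpha_{\mathrm{sm}}}

\title{When the Three Types of Calibration Coincide:\\ Precise Loss Estimation Beyond Binary Outcomes}
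\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
    \citet{derr} distinguish distribution calibration, property calibration (self-realization) and decision calibration (precise loss estimation). They prove that the three coincide for binary outcomes and predictors with finitely many values. We determine what happens without these two restrictions.
    On every standard Borel outcome set and for every predictor, decision calibration for the simple two-action losses is equivalent to self-realization of all means of bounded functions. It implies precise loss estimation for all bounded continuous losses, even conditionally on the estimate. The reason is that each of these conditions says that the calibration residual is a divergence-free vector field.
    Distribution calibration behaves differently. On a convex set of forecasts it coincides with the other two types if and only if the set lies in a line. With $k \ge 3$ outcomes, the calibration error of a predictor which estimates every loss exactly has supremum $1-1/k$.
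    We also characterize the continuous real-valued properties whose self-realization follows from precise loss estimation, prove approximate versions with the optimal exponent $2/k$, and show that exactly $k-2$ smooth groups are needed to make all three types agree again.
\end{abstract}

\section{Introduction}
A probabilistic forecast can be called calibrated for different reasons. \citet{derr} sort these into two accounts. Under \emph{self-realization}, a forecasted property, such as the mean, is the true property of the outcomes on which it was forecasted. Under \emph{precise loss estimation}, a decision maker who acts on the forecast incurs, on average, the loss which the forecast announces. The first account is formalized by $\Gamma$-calibration \citep{noarov,gneiting} and the second by a variant of decision calibration \citep{zhao}. A third type, distribution calibration, implies both.

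The central equivalence of \citet[Section 6]{derr} is that the three types collapse if there are two outcomes and the predictor takes finitely many values: decision calibration for the \emph{simple} losses then implies calibration. They prove no such converse for larger outcome sets. This leads to our question: \textbf{What does precise loss estimation certify when the outcome is not binary?}

The answer is geometric. Attach to every forecast the vector which points to the true distribution of the outcome given that forecast. Full distribution calibration says that this vector field is zero. We show that precise loss estimation says that its divergence is zero. On a segment the two conditions are the same, while in higher dimension the field can circulate.

We obtain the following results.
\begin{enumerate}
    \item The two accounts coincide on \emph{every} standard Borel outcome set and for \emph{every} distributional predictor (Theorem~\ref{thm:main}). Decision calibration for the simple losses is equivalent to $\Gamma$-calibration for all means. It is also equivalent to a conditional form of decision calibration for all bounded continuous losses, with any number of actions and any tie-breaking.
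    \item Means are the only possible choice here. On a finite outcome set, precise loss estimation forces a continuous, nowhere locally constant, real-valued property to self-realize if and only if the property is a reparametrized mean (Theorem~\ref{thm:means}).
    \item All three types coincide on a convex set of forecasts if and only if the set lies in a line (Corollary~\ref{cor:convex}). They also coincide on every set of forecasts which carries no path, in particular on every countable set (Theorem~\ref{thm:collapse}). For $k \ge 3$ outcomes the worst-case gap is exactly $1-1/k$ (Theorem~\ref{thm:gap}).
    \item An error $\varepsilon$ on two-action losses gives an error $O(\varepsilon^{2/k})$ on Lipschitz proper losses, and this exponent is optimal (Theorem~\ref{thm:approx}). Without the Lipschitz condition no such bound exists for $k\ge3$ (Proposition~\ref{prop:nomodulus}).
    \item Precise loss estimation on $k-2$ suitable smooth groups restores the collapse of all three types. Fewer smooth groups never do (Theorem~\ref{thm:groups}).
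\end{enumerate}

Several earlier results are close. \citet[Theorem 1]{zhao} recover full distribution calibration from decision calibration for any finite number of classes, but they evaluate each loss at decision rules unrelated to it. \citet{derr} evaluate a loss only at its own best response, and Theorem~\ref{thm:gap} shows that the equivalence does not survive this change. For all losses together, the latter notion is the \emph{proper calibration} of \citet{okoroafor}, who reduce it to threshold tests when the outcome is binary; see also \citet{rossellini}. \citet{hu} and \citet{rivkin} study the cost of achieving it with many classes, the latter by viewing the tests as supergradients of the Bayes risk. Calibration of all means is the linear utility calibration of \citet{hegazy} and is related to the projected calibration of \citet{gopalan}. \citet{resin} give a recent hierarchy of many further notions. We are not aware of an earlier characterization of proper calibration beyond two outcomes, or of its equivalence with calibration of means. The contrast between gradient tests and arbitrary vector fields has an analogue for equilibria in games \citep{ahunbay}. We credit the analytic tools where we use them.

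Figure~\ref{fig:map} shows the resulting relationships under perfect calibration.
\begin{figure}[ht]
\centering
{\small
\begin{tabular}{ccccc}
 & & \fbox{full distribution calibration} & & \\[2mm]
 & & $\Downarrow$ \quad (converse: Section~\ref{sec:distribution}) & & \\[2mm]
\fbox{\parbox{3.3cm}{\centering decision calibration,\\ simple losses}} & $\Leftrightarrow$ &
\fbox{\parbox{3.3cm}{\centering $\Gamma$-calibration,\\ all means}} & $\Leftrightarrow$ &
\fbox{\parbox{3.3cm}{\centering decision calibration,\\ admissible losses}}
\end{tabular}}
\caption{Relationships for an arbitrary predictor on an arbitrary outcome set. The top box says that the residual field vanishes. Each lower box says that its divergence vanishes.}
\label{fig:map}
\end{figure}

\section{A Motivating Example}
\label{sec:example}
A traffic light shows green, amber and red in turn, for one minute each. A forecaster has to state the distribution of its current color at a random time. She reports an exponential moving average of the past colors, with a half-life of one minute. Her forecast therefore runs around the triangle with corners $(4,1,2)/7$, $(2,4,1)/7$ and $(1,2,4)/7$, always heading towards the current color.

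This forecast is badly calibrated. It never gives a color more than probability $4/7$, although the edge on which it lies reveals the color with certainty. Its mode does not self-realize either. The color declared most likely is correct with probability $\log_2(7/5) \approx 0.485$, and the next color of the cycle is correct in all other cases.

A user who bets on the most likely color is nevertheless not misled about his chances. The success probability announced to him averages to exactly $\log_2(7/5)$. The same holds for every other decision problem. Along the triangle, realized loss minus announced loss is the time derivative of the announced loss, so it integrates to zero over a cycle. Theorem~\ref{thm:main}(d) shows that every predictor which estimates all losses precisely is, in distribution, such a moving average.

\section{Formal Setup}

\paragraph{Forecasts and Residuals}
The outcome set $\Y$ is a standard Borel space, for instance a finite set or $\reals^d$. Let $\Delta$ be the set of probability measures on $\Y$, with its usual $\sigma$-algebra. The letters $g, g_i$ always denote bounded measurable real functions on $\Y$, and $\ip{g}{p} = \int g\,dp$ for a finite signed measure $p$.

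Let $(X,Y)$ have distribution $D$ on $\X\times\Y$ and let $f \colon \X \to \Delta$ be a measurable predictor. We write
\[
    F = f(X), \qquad R = \delta_Y - F, \qquad r(p) = D_{Y|F=p} - p,
\]
where $D_{Y|F=p}$ is a regular conditional distribution. We call $r$ the \emph{residual field}. If $|\Y| = k$ is finite, we identify measures and functions with vectors in $\reals^k$. We then write $\|\cdot\|$ for the Euclidean norm and $\Delta^\circ$ for the relative interior of $\Delta$.

\paragraph{Properties and Losses}
A \emph{property} is a measurable map $\Gamma$ defined on $\Delta$ or on a subset of it. The \emph{means} are the properties $\M_g(p) = \ip{g}{p}$.

A loss $\ell \colon \Y \times \A \to \reals$ is \emph{admissible} if it is bounded, measurable in $y$, and continuous in $a$ for some separable pseudometric on $\A$. Continuity is no restriction if $\A$ is countable. Neither is it if $\Y = \{y_1,y_2,\dots\}$ is finite or countable, since we can then use the pseudometric $\sum_j 2^{-j}|\ell(y_j,a)-\ell(y_j,a')|$. We write $\ell(p,a) = \ip{\ell(\cdot,a)}{p}$, and $\Theta_\ell(p) = \inf_a \ell(p,a)$ for the Bayes risk. A \emph{best response} is any Borel map $\Gamma_\ell \colon \Delta \to \A$ with $\ell(F,\Gamma_\ell(F)) = \Theta_\ell(F)$ almost surely.

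The next definition is that of \citet{derr}, with conditional statements understood almost surely.
\begin{definition}[The Three Types]
    The predictor $f$ is \emph{distribution calibrated with respect to $\Gamma$} if $\E[\ip{g}{R} \mid \Gamma(F)] = 0$ for all $g$. It is \emph{fully calibrated} if this holds for the identity, i.e., if $r(F) = 0$. The predictor $\Gamma \circ f$ is \emph{$\Gamma$-calibrated} if $\Gamma(D_{Y|\Gamma(F)}) = \Gamma(F)$. Finally, $f$ is \emph{decision calibrated} for a loss $\ell$ with best response $\Gamma_\ell$ if
    \[
        \err_\ell := \E[\ell(Y,\Gamma_\ell(F)) - \Theta_\ell(F)] = \E\,\ip{\ell(\cdot,\Gamma_\ell(F))}{R}
    \]
    is zero.
\end{definition}

\section{Precise Loss Estimation as Self-Realization of Means}
We first need simple losses on a general outcome set. We take the elementary scores for the mean of \citet{ehm}, applied to $g(Y)$.
\begin{definition}[Simple Loss Function]
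    For $g \colon \Y \to [0,1]$ and $q \in [0,1]$, the \emph{simple loss} $\ell_{g,q}$ has actions $0$ and $1$, with
    \[
        \ell_{g,q}(y,0) = (g(y)-q)_+, \qquad \ell_{g,q}(y,1) = (q-g(y))_+,
    \]
    and best response $p \mapsto \ind{\ip{g}{p} > q}$.
\end{definition}
For $\Y = \{0,1\}$ and $g(y) = y$ these are exactly the simple losses of \citet{derr}.

\subsection{The Two Accounts Coincide on Every Outcome Set}

\begin{theorem}[Decision Calibration Equivalent to Calibration of All Means]
\label{thm:main}
    For every standard Borel $\Y$, every $D$ and every predictor $f$, the following are equivalent.
    \begin{enumerate}[(a)]
        \item $f$ is decision calibrated for all simple losses.
        \item $\M_g \circ f$ is $\M_g$-calibrated for all $g$, i.e., $\E[g(Y) \mid \ip{g}{F}] = \ip{g}{F}$.
        \item The residual is divergence-free: for all $g_1,\dots,g_m$ and all $\varphi \in C^1(\reals^m)$,
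        \[
            \E\Big[\sum_{i=1}^m \partial_i\varphi\big(\ip{g_1}{F},\dots,\ip{g_m}{F}\big)\,\ip{g_i}{R}\Big] = 0 .
        \]
        \item There is a jointly measurable $\Delta$-valued process $(P_t)_{t\in[0,1]}$ such that every $P_t$ has the law of $F$ and, almost surely,
        \begin{equation}
        \label{eq:flow}
            P_t = P_0 + \int_0^t r(P_s)\,ds \quad\text{as measures on $\Y$, for all } t.
        \end{equation}
        \item For every admissible loss $\ell$ and every best response $\Gamma_\ell$,
        \[
            \E[\ell(Y,\Gamma_\ell(F)) \mid \Theta_\ell(F)] = \Theta_\ell(F).
        \]
        \item $f$ is decision calibrated for every admissible loss and every best response.
    \end{enumerate}
\end{theorem}
The proof uses one external result, the superposition principle of \citet{ambrosio}, which we state as Lemma~\ref{lem:superposition}. It is a relative of the decomposition of divergence-free fields into curves due to \citet{smirnov}. The step from (d) to (e) is an envelope argument in the spirit of \citet{milgrom}.
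\begin{proof}
    \emph{(a) implies (b).} We have $\ell_{g,q}(\cdot,1) = \ell_{g,q}(\cdot,0) - (g-q)$, and $R$ has total mass zero. So (a) reads
    \begin{equation}
    \label{eq:simple}
        \E\big[\ip{g}{R}\,\ind{\ip{g}{F} > q}\big] = \E\,\ip{(g-q)_+}{R}
    \end{equation}
    for all $g \colon \Y\to[0,1]$ and $q \in [0,1]$. Put $Z = \ip{g}{F}$, $W = \ip{g}{R} = g(Y)-Z$ and $\mu = \E W$.

    Let first $g$ be an indicator function and $0<q<1$. Then $(g-q)_+ = (1-q)g$. Using $-Z \le W \le 1-Z$ we get
    \begin{align*}
        (1-q)\mu &= \E[W\ind{Z>q}] \le (1-q)\Pr(q<Z<1),\\
        q\mu &= \E[W\ind{Z\le q}] \ge -q\Pr(0<Z\le q).
    \end{align*}
    Divide the lines by $1-q$ and $q$, and let $q \uparrow 1$ in the first and $q \downarrow 0$ in the second. This gives $\mu=0$. By uniform approximation, $\E\ip{g}{R} = 0$ for all bounded $g$. Hence the right-hand side of \eqref{eq:simple} always vanishes.

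    For any $g\colon\Y\to[0,1]$ we now have $\E[W\ind{Z>q}] = 0$ for all real $q$, and thus $\E[W \mid Z] = 0$. Affine rescaling extends this to all $g$.

    \emph{(b) implies (c).} Let $Z = (\ip{g_i}{F})_{i\le m}$ and $W = (\ip{g_i}{R})_{i \le m}$. Applying (b) to $\sum_i \xi_i g_i$ gives $\E[(\xi\cdot W)e^{\mathrm{i}\xi\cdot Z}] = 0$ for all $\xi\in\reals^m$. For smooth and compactly supported $\varphi$, Fourier inversion yields
    \[
        \E[\nabla\varphi(Z)\cdot W] = \frac{\mathrm{i}}{(2\pi)^m}\int \hat\varphi(\xi)\,\E[(\xi\cdot W)e^{\mathrm{i}\xi\cdot Z}]\,d\xi = 0.
    \]
    Since $Z$ and $W$ are bounded, cutting off and mollifying extends this to $C^1(\reals^m)$.

    \emph{(c) implies (d).} Every standard Borel space is Borel isomorphic to a compact metric space, so we may assume that $\Y$ is one. Choose continuous $g_1,g_2,\dots$ with $|g_i| \le 1$ whose span is dense in $C(\Y)$. Then $J(p) = (\ip{g_i}{p})_i$ is a homeomorphism from $\Delta$, with the weak topology, onto a compact subset of $\reals^{\mathbb N}$. Define $b_i(J(p)) = \ip{g_i}{r(p)}$, and $b_i = 0$ outside $J(\Delta)$. By (c), Lemma~\ref{lem:superposition} applies to $b$ and the law of $J(F)$.

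    The resulting continuous path $(z_t)$ almost surely lies in the closed set $J(\Delta)$ at all rational times, hence at all times. Let $P_t = J^{-1}(z_t)$. The two sides of \eqref{eq:flow} are finite signed measures which agree on every $g_i$, so they are equal.

    \emph{(d) implies (e).} Put $\eta(p,a) = \ip{\ell(\cdot,a)}{r(p)}$. By dominated convergence, $\eta(p,a)$ and $\ell(p,a)$ are continuous in $a$. Let $\mathcal B$ consist of $\A$ and of all open balls with rational radius and center in a fixed countable dense subset of $\A$. For $B \in \mathcal B$ define
    \[
        \Theta_B(p) = \inf_{a\in B}\ell(p,a), \qquad \eta_B^-(p) = \inf_{a\in B}\eta(p,a), \qquad \eta_B^+(p) = \sup_{a\in B}\eta(p,a).
    \]
    These functions are bounded. They are measurable, because $B$ can be replaced by a countable dense subset.

    Fix a path which satisfies \eqref{eq:flow} and on which $a_t = \Gamma_\ell(P_t)$ is optimal for $P_t$ for almost every $t$. By Fubini's theorem almost every path qualifies. Let $\theta_B(t) = \Theta_B(P_t)$. For $s<t$ and every action $a$, Equation~\eqref{eq:flow} gives $\ell(P_t,a) = \ell(P_s,a) + \int_s^t \eta(P_u,a)\,du$. Bounding the integrand and taking infima over $a \in B$,
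    \[
        \int_s^t \eta_B^-(P_u)\,du \le \theta_B(t)-\theta_B(s) \le \int_s^t \eta_B^+(P_u)\,du .
    \]
    So every $\theta_B$ is Lipschitz. For almost every $t \in (0,1)$, simultaneously for the countably many $B$, it is differentiable at $t$ with
    \begin{equation}
    \label{eq:sandwich}
        \eta_B^-(P_t) \le \theta_B'(t) \le \eta_B^+(P_t).
    \end{equation}
    Take such a $t$ at which $a_t$ is optimal, and a ball $B \ni a_t$. The function $\theta_B - \theta_{\A}$ is nonnegative and vanishes at $t$, so $\theta_B'(t) = \theta_{\A}'(t)$. Letting the radius of $B$ tend to zero in \eqref{eq:sandwich} shows that $\theta_{\A}'(t) = \eta(P_t,a_t)$.

    Now let $h\colon\reals\to\reals$ be continuous with antiderivative $H$. Since $\Theta_\A = \Theta_\ell$,
    \[
        H(\Theta_\ell(P_1)) - H(\Theta_\ell(P_0)) = \int_0^1 h(\Theta_\ell(P_t))\,\eta(P_t,\Gamma_\ell(P_t))\,dt .
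    \]
    All $P_t$ have the law of $F$. Taking expectations therefore gives
    \[
        0 = \E\big[h(\Theta_\ell(F))\,\eta(F,\Gamma_\ell(F))\big] = \E\big[h(\Theta_\ell(F))\,\big(\ell(Y,\Gamma_\ell(F)) - \Theta_\ell(F)\big)\big].
    \]
    As $h$ is arbitrary, (e) follows.

    Finally, (e) implies (f) by taking expectations, and (a) is a special case of (f).
\end{proof}
We call a predictor with these equivalent properties \emph{universally decision calibrated}.\footnote{On uncountable outcome sets, continuity of the loss cannot simply be dropped. Let $Y=X$ be uniform on $\reals/\mathbb Z$, and let $f(x)$ be the law of $x-E$ modulo $1$, with $E$ standard exponential. Then $z(x)=\ip{g}{f(x)}$ is periodic and Lipschitz with $z'=g-z$ almost everywhere, so (c) holds. For the loss $\ind{y\ne a}$ every action is optimal and has estimated loss $1$, but the best response $f(x)\mapsto x$ incurs loss $0$.}

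Condition (a) concerns only unconditional averages and two actions. Condition (e) is conditional and allows infinitely many actions. For the zero-one loss on a finite set, (e) is confidence calibration \citep{guo}. So calibration of all means implies confidence calibration, whereas class-wise calibration does not \citep{resin}. In the terms of \citet{hegazy}, perfect calibration for linear utilities implies perfect calibration for the top-class and top-$K$ utilities.

\subsection{Only Means Inherit Self-Realization}
Theorem~\ref{thm:main} turns closed curves into universally decision calibrated predictors.
\begin{lemma}[Loops Estimate All Losses Precisely]
\label{lem:loop}
    Let $\Y$ be finite and let $\omega\colon[0,L]\to\Delta$ be a closed, piecewise $C^1$ curve. Let $\kappa>0$ satisfy $\omega+\kappa\omega' \in \Delta$ almost everywhere; such a $\kappa$ exists whenever $\omega$ lies in $\Delta^\circ$. If $X$ is uniform on $[0,L]$ and $D_{Y|X=x} = \omega(x)+\kappa\omega'(x)$, then $f=\omega$ is universally decision calibrated.
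\end{lemma}
\begin{proof}
    For $\varphi\in C^1(\reals^k)$ we have $\E[\nabla\varphi(F)\cdot R] = \frac{\kappa}{L}\int_0^L (\varphi\circ\omega)'(x)\,dx = 0$. This is condition (c).
\end{proof}
We use loops to show that no further continuous real-valued property can be added to condition (b). The first step below, the reduction to hyperplanes, is standard in property elicitation \citep{lambert}.
\begin{theorem}[Precise Loss Estimation Implies Self-Realization Only for Means]
\label{thm:means}
    Let $|\Y| = k \ge 2$. Let $\Gamma\colon\Delta^\circ\to\reals$ be continuous and not constant on any nonempty open set. The following are equivalent.
    \begin{enumerate}[(i)]
        \item Whenever $F$ and $D_{Y|X}$ take values in $\Delta^\circ$ and $f$ is universally decision calibrated, $\Gamma\circ f$ is $\Gamma$-calibrated.
        \item $\Gamma = h\circ\M_g$ for some $g$ and some strictly monotone $h$.
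    \end{enumerate}
\end{theorem}
\begin{proof}
    Under (ii), $\Gamma(F)$ and $\ip{g}{F}$ generate the same $\sigma$-algebra, so (i) follows from Theorem~\ref{thm:main}(b). Assume (i).

    \emph{Level sets are hyperplanes.} Applying (i) to fully calibrated predictors with two values shows that the level sets of $\Gamma$ are convex. By continuity, $\Gamma$ is monotone on every segment. So for $\gamma\in\operatorname{im}\Gamma$, the sets $\{\Gamma<\gamma\}$ and $\{\Gamma>\gamma\}$ are open and convex. Their union is dense in $\Delta^\circ$.

    Recall that a dense open convex subset of an open convex set is the whole set. Hence neither of the two sets is empty. We can separate them by a vector $V_\gamma \in \reals^k$, with $V_\gamma\cdot p$ negative on the first and positive on the second. Each set is dense in its side of the hyperplane and so equals that side. Thus $\{\Gamma=\gamma\} = \{p \in \Delta^\circ \colon V_\gamma\cdot p = 0\}$.

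    \emph{The hyperplanes are parallel.} Fix $\gamma_0\in\operatorname{im}\Gamma$ and linearly independent $p_1,\dots,p_{k-1}$ in $\{\Gamma=\gamma_0\}$. Pick $v$ with $\sum_y v_y=0$ and $V_{\gamma_0}\cdot v\ne0$. Then $p_1,\dots,p_{k-1},v$ is a basis of $\reals^k$. The line $p_i+\reals v$ lies in no level hyperplane, so $\Gamma$ is strictly monotone along it. For $\gamma$ in an interval around $\gamma_0$ there is thus a unique $t_i(\gamma)$ with $\Gamma(p_i+t_i(\gamma)v)=\gamma$, and $t_i$ is continuous. Rescale so that $V_\gamma\cdot v=1$. Then $V_\gamma\cdot p_i=-t_i(\gamma)$, and $V_\gamma$ is continuous in $\gamma$.

    Fix such a $\gamma \neq \gamma_0$ and $i\ne j$. Apply Lemma~\ref{lem:loop}, with small $\kappa$, to the polygon
    \[
        p_i \;\to\; p_i+t_i(\gamma)v \;\to\; p_j+t_j(\gamma)v \;\to\; p_j \;\to\; p_i .
    \]
    By (i), $V_{\Gamma(F)}$ is orthogonal to $D_{Y|\Gamma(F)}$, and it is also orthogonal to $F$. The second and fourth edge run inside level sets, so
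    \[
        0 = \E[V_{\Gamma(F)}\cdot R] = \frac{\kappa}{L}\int_0^L V_{\Gamma(\omega(x))}\cdot\omega'(x)\,dx = \frac{\kappa}{L}\big(t_i(\gamma)-t_j(\gamma)\big).
    \]
    Comparing values on the basis gives $V_\gamma = V_{\gamma_0}-t_1(\gamma)(1,\dots,1)$. So the direction of the level sets is locally constant on the interval $\operatorname{im}\Gamma$, hence constant. It follows that $\Gamma=h\circ\M_g$ with $g=V_{\gamma_0}$ and $h$ continuous and injective.
\end{proof}
For example, with three outcomes the conditional probability $p_1/(p_1+p_2)$ is elicitable and identifiable. It can still fail to self-realize when all losses are estimated precisely.

\section{When Precise Loss Estimation Implies Distribution Calibration}
\label{sec:distribution}

\subsection{The Three Types Collapse if Forecasts Cannot Circulate}
\citet{derr} assume that the outcome is binary \emph{and} that the image of the predictor is finite. Either assumption suffices alone, and each can be weakened. Say that a measurable set $S\subseteq\Delta$ \emph{carries no path} if every map $[0,1]\to\Delta$ which is Lipschitz in total variation and lies in $S$ at almost every time is constant.

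Every countable set carries no path. More generally, it suffices that $\M_g(S)$ is Lebesgue-null for all $g$. Indeed, Lipschitz functions map null sets to null sets, so the image of such a map under $\M_g$ is an interval of length zero. Closed, totally disconnected sets carry no path either.
\begin{theorem}[Decision Calibration Equivalent to Full Calibration]
\label{thm:collapse}
    Let $\Y$ be standard Borel. Suppose that $F\in S$ almost surely, where $S$ lies in a line or carries no path. Then $f$ is decision calibrated for all simple losses if and only if it is fully calibrated.
\end{theorem}
\begin{proof}
    Full calibration gives $\err_\ell=0$ by conditioning on $F$. For the converse we use Theorem~\ref{thm:main}.

    Let $S\subseteq p_0+\reals v$ for a signed measure $v\neq0$. If $\ip{g}{v}\ne0$, then $\ip{g}{F}$ generates the same $\sigma$-algebra as $F$, and (b) gives $\ip{g}{r(F)}=0$ almost surely. Every $g$ is a difference of two such functions. Countably many $g$ determine a signed measure, so $r(F)=0$ almost surely.

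    Let $S$ carry no path. Almost every path in (d) is Lipschitz in total variation and, by Fubini's theorem, lies in $S$ at almost every time. So it is constant, and \eqref{eq:flow} gives $r(P_t)=0$ for almost every $t$. As $P_t$ has the law of $F$, we conclude that $r(F)=0$ almost surely.
\end{proof}

\subsection{The Collapse Fails from Three Outcomes On}
Write $\TV(p,p') = 1-\sum_y\min(p_y,p_y')$ for the total variation distance on a finite set.
\begin{theorem}[Worst-Case Miscalibration under Precise Loss Estimation]
\label{thm:gap}
    Let $|\Y|=k$. The supremum of $\E[\TV(D_{Y|F},F)]$ over all data distributions and all universally decision calibrated predictors is $0$ for $k=2$, and $1-1/k$ for $k\ge3$.
\end{theorem}
\begin{proof}
    The case $k=2$ is contained in Theorem~\ref{thm:collapse}. In general, condition (c) for $\varphi(p)=\|p\|^2/2$ gives $\E[F\cdot D_{Y|F}] = \E\|F\|^2\ge1/k$. The upper bound follows, because $\TV(p,p')\le1-p\cdot p'$.

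    For the lower bound let $k\ge3$, $\Y=\{0,\dots,k-1\}$ and $\tau>0$. Put
    \[
        y(x)=\lfloor x/\tau\rfloor \bmod k, \qquad \omega(x)=\int_0^\infty e^{-s}\,\delta_{y(x-s)}\,ds .
    \]
    The curve $\omega$ has period $k\tau$, lies in $\Delta^\circ$, and satisfies $\omega(x)+\omega'(x)=\delta_{y(x)}$ off the multiples of $\tau$. Lemma~\ref{lem:loop} with $L=k\tau$ and $\kappa=1$ gives a universally decision calibrated predictor for $Y=y(X)$.

    While $y(x)=j$, the curve moves injectively along a line through $\delta_j$. These $k$ lines are distinct, since for $k\ge3$ a line through two vertices misses $\Delta^\circ$. They have finitely many intersection points, each of which $F$ hits with probability zero. Hence $Y$ is almost surely a function of $F$, and $\TV(D_{Y|F},F)=1-F_Y$. Each coordinate of $\omega$ is $1$-Lipschitz and averages to $1/k$ over a period. So $F_Y\le 1/k+k\tau$. Let $\tau\to0$.
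\end{proof}
Section~\ref{sec:example} is the case $k=3$ and $\tau=\ln2$.
\begin{corollary}[Collapse on Convex Sets of Forecasts]
\label{cor:convex}
    Let $\Y$ be standard Borel and $\mathcal P\subseteq\Delta$ convex. Decision calibration for all simple losses implies full calibration, for all $D$ and $f$ with $F$ and $D_{Y|X}$ in $\mathcal P$, if and only if $\mathcal P$ lies in a line.
\end{corollary}
\begin{proof}
    One direction is Theorem~\ref{thm:collapse}. If $\mathcal P$ lies in no line, it contains affinely independent $Q_0,Q_1,Q_2$. Apply the injective linear map $\Lambda(p)=\sum_j p_jQ_j$ to the forecasts and to the conditional distributions of the three-outcome example above. We have $\M_g\circ\Lambda=\M_{\tilde g}$ with $\tilde g(j)=\ip{g}{Q_j}$, so condition (b) is preserved. The new residual is $\Lambda(r(F))\ne0$.
\end{proof}

\section{Approximate Calibration}
In this section $|\Y|=k\ge2$, and $c,C$ denote positive constants which depend only on $k$. Let $u$ be the uniform distribution, $T=\{v\in\reals^k\colon\sum_yv_y=0\}$ and $Z=F-u$. Then $Z,R\in T$ and $\|Z\|<1$.
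\begin{definition}[Four Calibration Errors]
    With $\theta$ ranging over the unit vectors in $T$ and $q$ over $\reals$, let
    \[
        \amean=\sup_{\theta,q}\big|\E[(\theta\cdot R)\,\ind{\theta\cdot Z>q}]\big|, \qquad
        \abin=\sup_{\theta,q}\big\|\E[R\,\ind{\theta\cdot Z>q}]\big\| .
    \]
    Let $\mathcal W$ be the set of $1$-Lipschitz maps $w\colon\Delta\to\reals^k$ with $\|w\|\le1$, and let
    \[
        \alip=\sup_{\ell}|\err_\ell|, \qquad \asm=\sup_{w\in\mathcal W}\big|\E[w(F)\cdot R]\big| .
    \]
    Here $\ell$ ranges over the proper losses (i.e., $\A=\Delta$ and $\Gamma_\ell(p)=p$ is optimal for all $p$) for which $p\mapsto\ell(\cdot,p)$ lies in $\mathcal W$.
\end{definition}
The error $\abin$ measures distribution calibration with respect to binary elicitable properties. The error $\asm$ is the smooth calibration error, a standard measure of the distance to full calibration \citep{blasiok,gopalan}. Clearly $\amean\le\abin$ and $\alip\le\asm$.

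The error $\amean$ measures self-realization of means. It also measures decision calibration for two actions. Consider losses with actions $0,1$ and values in $[0,1]$, with ties resolved in favor of $0$. Writing $\ell_a=\ell(\cdot,a)$,
\[
    \err_\ell=\E[\ell_0\cdot R]-\E\big[(\ell_0-\ell_1)\cdot R\;\ind{(\ell_0-\ell_1)\cdot F>0}\big].
\]
So the largest $|\err_\ell|$ in this class is at most $2\sqrt k\,\amean$. It is at least $\amean/2$, as the losses $\ell(y,0)=(1-q)/2$ and $\ell(y,1)=(1-\theta_y)/2$ with $|q|\le1$ show.

\subsection{The Optimal Exponent is $2/k$}
The first bound below quantifies the passage from two actions to many in Theorem~\ref{thm:main}. The second quantifies the result of \citet[Appendix A]{derr} that binary properties recover full calibration, and it needs no assumption on the image of $f$.
\begin{theorem}[Two Actions Control Lipschitz Losses]
\label{thm:approx}
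    For every $D$ and $f$,
    \[
        \alip\le C\,\amean^{2/k} \qquad\text{and}\qquad \asm\le C\,\abin^{2/k}.
    \]
    Both bounds are optimal up to the constant: for every $\varepsilon\in(0,1]$ there are $D$ and a finite-valued $f$ with $\abin\le\varepsilon$ and $\alip\ge c\,\varepsilon^{2/k}$.
\end{theorem}
Exponents of this kind are familiar from approximation by ridge functions \citep{bach}. Smoothing arguments and halfspace discrepancy are used in a similar way to compare Wasserstein distances with their sliced versions \citep{bobkov,nilesweed}. The additional observation here is that, at each frequency, a proper loss tests only the component of the residual which $\amean$ controls.
\begin{proof}
    \emph{Upper bounds.} Let $w\in\mathcal W$, viewed as a function of $z=p-u$. Since $R\in T$, we may project its values onto $T$. Extend it to a Lipschitz map on $T$ and multiply by a smooth cutoff which is $1$ on the unit ball. Lemma~\ref{lem:fourier} then gives the second bound.

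    Let $\ell$ be as in the definition of $\alip$ and write $\ell_p=\ell(\cdot,p)$. By properness,
    \[
        0\ge\Theta_\ell(p')-\Theta_\ell(p)-\ell_p\cdot(p'-p)=(\ell_{p'}-\ell_p)\cdot p'\ge(\ell_{p'}-\ell_p)\cdot(p'-p)\ge-\|p'-p\|^2 .
    \]
    This estimate and the Lipschitz continuity of $p\mapsto\ell_p$ are the hypotheses of Whitney's extension theorem \citep[Chapter VI, Theorem 4]{stein}. It extends $z\mapsto\Theta_\ell(u+z)$ to a function on $T$ with $C^{1,1}$-norm at most $C$, whose gradient at $p-u$ is the projection of $\ell_p$ onto $T$. After a cutoff we obtain a compactly supported $G$ with $\err_\ell=\E[\nabla G(Z)\cdot R]$. The gradient case of Lemma~\ref{lem:fourier} gives the first bound.

    \emph{Lower bound.} Let $d=k-1$. \citet{matousek} proved that for $d\ge2$, any $n$ points $z_i\in\reals^d$ admit signs $\chi_i\in\{\pm1\}$ with
    \[
        \Big|\sum_{i \colon z_i\in H}\chi_i\Big|\le C\,n^{1/2-1/(2d)} \quad\text{for all halfspaces } H.
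    \]
    For $d=1$, alternating signs achieve the same bound.

    Fix a unit vector $v\in T$. Choose $a>0$, depending only on $k$, and a cube of side $a$ in $T$, such that $u+z\pm av\in\Delta$ for all $z$ in the cube. Let the $z_i$ form a grid of $n=N^d$ points with spacing $\delta=a/N$ in the cube, and take signs as above. Let $X$ be a uniform index, $f(i)=u+z_i$ and $D_{Y|X=i}=u+z_i+a\chi_iv$. Then
    \[
        \abin\le C\,n^{-1/2-1/(2d)}=C\,N^{-k/2}.
    \]
    Let $\psi$ be a fixed smooth function on $T$, supported in the open ball of radius $1/2$, with $\nabla\psi(0)=v$. Define
    \[
        G(z)=\delta^2\sum_i\chi_i\,\psi\big((z-z_i)/\delta\big).
    \]
    The summands have disjoint supports, so $G$ has $C^2$-norm at most $C$. Hence $G_\pm(z)=-K\|z\|^2\pm G(z)$ are both concave for some $K$ depending only on $k$. The losses
    \[
        \ell^\pm(y,p)=G_\pm(p-u)+\nabla G_\pm(p-u)\cdot(\delta_y-p)
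    \]
    are therefore proper. They are bounded by $C$ and $C$-Lipschitz in $p$. Their errors differ by $2\,\E[\nabla G(Z)\cdot R]=2a\delta$. So $\alip\ge c/N$, and we take $N=\lceil(C/\varepsilon)^{2/k}\rceil$.
\end{proof}

\subsection{Two Actions Do Not Control Three Actions Uniformly}
For two outcomes, threshold tests control all bounded losses linearly \citep{okoroafor}. For three outcomes the Lipschitz condition cannot be removed, although Theorem~\ref{thm:main} does not need it. We spread the forecasts over many scales. A comparable instability of one-dimensional projections is known for the Radon transform \citep{zaitsev}.
\begin{proposition}[No Uniform Bound for the Zero-One Loss]
\label{prop:nomodulus}
    Let $k\ge3$ and $\varepsilon>0$. There are $D$ and $f$ with $\abin\le\varepsilon$ and $\err_\ell\ge1/3$ for $\ell(y,a)=\ind{y\ne a}$.
\end{proposition}
\begin{proof}
    It suffices to treat $k=3$, as further outcomes can be given probability zero. Let $W$ be uniform on the unit circle of $T$, and let $U$ be independent and uniform on $[0,1]$. Put $S=e^{-U/\varepsilon}/3$ and $F=u+SW$. Let $Y$ be the index of the second largest coordinate of $W$. The best response is almost surely wrong, while its estimated loss is at most $2/3$. So $\err_\ell\ge1/3$.

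    Write $R=n(W)-SW$ with $n(W)=\delta_Y-u$. The map $n$ is even, has mean zero, and $\|n\|\le1$. Fix $\theta$ and let $h(t)=\E[n(W)\ind{\theta\cdot W>t}]$. Then $h(0)=0$, and $h(t)=0$ for $|t|\ge1$. For $|t|<1$,
    \[
        \|h(t)\|=\|h(t)-h(0)\|\le\frac{\arcsin|t|}{\pi}\le\frac{|t|}{2}.
    \]
    The density of $S$ is at most $\varepsilon/s$, and $\E S\le\varepsilon/3$. For $q\ne0$ we obtain
    \[
        \big\|\E[R\,\ind{\theta\cdot Z>q}]\big\|\le\E\|h(q/S)\|+\E S\le\int_{|q|}^\infty\frac{|q|}{2s}\,\frac{\varepsilon}{s}\,ds+\frac\varepsilon3<\varepsilon .
    \]
    For $q=0$ the first term vanishes.
\end{proof}

\section{Do groups help?}
Calibration is often required on groups as well as on the whole population. This can expose circulation, even if the groups depend only on the forecast. A \emph{smooth group} is a continuously differentiable weight $w\colon\Delta\to[0,1]$. A condition holds \emph{on the group} if it holds after $D$ is reweighted by $w(F)/\E[w(F)]$. It is void if $\E[w(F)]=0$.
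\begin{theorem}[Exactly $k-2$ Smooth Groups Restore the Collapse]
\label{thm:groups}
    Let $\Y=\{1,\dots,k\}$ with $k\ge2$. If $f$ is decision calibrated for all simple losses, on the whole population and on the groups $w_y(p)=p_y$ for $y=1,\dots,k-2$, then $f$ is fully calibrated. No collection of fewer than $k-2$ smooth groups has this property.
\end{theorem}
\begin{proof}
    Let $\psi\in C^1(\reals^k)$ and $y\le k-2$. Condition (c) for $\varphi(p)=p_y\psi(p)$ gives
    \[
        \E[\psi(F)R_y]+\E[F_y\,\nabla\psi(F)\cdot R]=0 .
    \]
    The second term vanishes by condition (c) on the group $w_y$. As $\psi$ is arbitrary, $r(F)_y=0$. Hence $r(F)=s(F)\,v$ with $v=\delta_{k-1}-\delta_k$ and a scalar function $s$. Every $\psi\in C^1(\reals^k)$ equals $v\cdot\nabla\varphi$ for some $\varphi\in C^1(\reals^k)$. So (c) gives $\E[\psi(F)s(F)]=0$, and $s(F)=0$.

    Now let $w=(w_1,\dots,w_m)$ with $m\le k-3$. Near a point of $\Delta^\circ$ at which the derivative of $w$ has maximal rank, the rank is constant. By the constant rank theorem, the level set of $w$ through this point is locally a $C^1$ manifold of dimension at least $(k-1)-m\ge2$. It contains a simple closed $C^1$ curve $\omega$ with $\omega'\ne0$. The predictor of Lemma~\ref{lem:loop} has $r(F)=\kappa\omega'(X)\ne0$. All weights are constant along $\omega$, so it is universally decision calibrated on every group.
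\end{proof}
For $k=2$ no group is needed, which is the binary collapse again.

\section{Conclusion}
The binary collapse of \citet{derr} combines two statements with different scope. The equivalence of precise loss estimation with self-realization of means holds on every outcome set. The equivalence with distribution calibration needs forecasts which cannot circulate. Table~\ref{tab:summary} compares two outcomes with more.

\begin{table}[ht]
    \centering
    \begin{tabular}{l|cc}
        & $k=2$ & $k\ge3$\\ \hline
        Simple losses $\Leftrightarrow$ all means $\Leftrightarrow$ all bounded losses & yes & yes\\
        Worst calibration error when all losses are precise & $0$ & $1-1/k$\\
        Optimal rate from two actions to Lipschitz losses & $\varepsilon$ & $\varepsilon^{2/k}$\\
        Uniform rate from two actions to all bounded losses & $\varepsilon$ & none\\
        Smooth groups needed for full calibration & $0$ & $k-2$
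    \end{tabular}
    \caption{What precise loss estimation certifies with $k$ outcomes.}
    \label{tab:summary}
\end{table}

For an auditor this has a practical consequence. Comparing realized with announced losses tests only the divergence of the residual, however many losses are used. To detect the remaining miscalibration one needs a different kind of test, for example a loss evaluated on groups or at the best response of another loss. We have not treated unbounded losses, and we have not optimized the dependence on $k$ of the constants in Theorem~\ref{thm:approx}.

\appendix

\section{Auxiliary Lemmas}
The first lemma is the special case of \citet[Theorem 7.1]{ambrosio} in which the measure and the vector field do not depend on time.
\begin{lemma}[Superposition Principle]
\label{lem:superposition}
    Give $\reals^{\mathbb N}$ the product topology. Let $\nu$ be a Borel probability measure on it and let $b_1,b_2,\ldots\colon\reals^{\mathbb N}\to\reals$ be bounded Borel functions. Suppose that $\int\sum_ib_i\,\partial_i\varphi\,d\nu=0$ for every bounded $C^1$ function $\varphi$ of finitely many coordinates with bounded derivatives. Then there is a random continuous path $(z_t)_{t\in[0,1]}$ in $\reals^{\mathbb N}$ such that every $z_t$ has law $\nu$ and, almost surely, $z_t^i=z_0^i+\int_0^tb_i(z_s)\,ds$ for all $i$ and $t$.
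\end{lemma}

\begin{lemma}[Halfspace Tests Control Lipschitz Tests]
\label{lem:fourier}
    Let $w\colon T\to T$ be $1$-Lipschitz, bounded by $1$ and supported in the ball of radius $2$. Then $|\E[w(Z)\cdot R]|\le C\abin^{2/k}$. If $w$ is the gradient of a compactly supported function, then $|\E[w(Z)\cdot R]|\le C\amean^{2/k}$.
\end{lemma}
\begin{proof}
    Let $m(\xi)=\E[R\,e^{\mathrm{i}\xi\cdot Z}]$ and $M_\theta(q)=\E[R\,\ind{\theta\cdot Z>q}]$. Since $|\theta\cdot Z|<1$ and $e^{\mathrm{i}sz}=e^{-\mathrm{i}s}+\mathrm{i}s\int_{-1}^ze^{\mathrm{i}sq}\,dq$,
    \[
        m(s\theta)=e^{-\mathrm{i}s}M_\theta(-1)+\mathrm{i}s\int_{-1}^1e^{\mathrm{i}sq}M_\theta(q)\,dq .
    \]
    In the general case put $\alpha=\abin$ and $m^*(\xi)=\|m(\xi)\|$. In the gradient case put $\alpha=\amean$ and $m^*(\xi)=|\xi\cdot m(\xi)|/\|\xi\|$. Plancherel's theorem, applied on $[-1,1]$ to $M_\theta$ or to $\theta\cdot M_\theta$, gives
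    \[
        \int_\reals\frac{m^*(s\theta)^2}{1+s^2}\,ds\le2\pi\alpha^2+8\pi\alpha^2
    \]
    for every unit vector $\theta$. The space $T$ has dimension $k-1$, and $s^{k-2}(1+s^2)^{-k/2}\le(1+s^2)^{-1}$ for $s>0$. In polar coordinates we therefore get
    \begin{equation}
    \label{eq:sobolev}
        \int_Tm^*(\xi)^2\,(1+\|\xi\|^2)^{-k/2}\,d\xi\le C\alpha^2 .
    \end{equation}

    For $0<\delta\le2$, let $w_\delta$ be the convolution of $w$ with the centered Gaussian of covariance $\delta^2I$. Then $\|w-w_\delta\|\le C\delta$ everywhere, and
    \[
        \E[w_\delta(Z)\cdot R]=(2\pi)^{1-k}\int_Te^{-\delta^2\|\xi\|^2/2}\,\hat w(\xi)\cdot m(\xi)\,d\xi .
    \]
    In both cases $|\hat w(\xi)\cdot m(\xi)|\le\|\hat w(\xi)\|\,m^*(\xi)$, because the Fourier transform of a gradient is a scalar multiple of $\xi$. Since $w$ is Lipschitz with bounded support, $\int\|\hat w(\xi)\|^2(1+\|\xi\|^2)\,d\xi\le C$. Moreover, $(1+\|\xi\|^2)^{k/2-1}e^{-\delta^2\|\xi\|^2}\le C\delta^{2-k}$. The Cauchy--Schwarz inequality and \eqref{eq:sobolev} now yield
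    \[
        |\E[w(Z)\cdot R]|\le C\delta+C\alpha\,\delta^{1-k/2}.
    \]
    As $\alpha\le\sqrt2$, we may take $\delta=\alpha^{2/k}$. If $\alpha=0$, let $\delta\to0$.
\end{proof}

\end{document}
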